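# Recovering Ordered Groups When Pairs Rarely Meet

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how securely an ordered group structure must be identified by pairwise inequalities before it can be recovered from noisy data. We measure security by the *identification margin*, the least number of comparisons whose deletion destroys identification. With $n$ agents, a margin of order $\log n$ suffices on every comparability graph and for every number of groups, and this order is optimal. No pair has to be compared more than once. With three or more groups, however, maximum likelihood can fail at a margin proportional to $n$. Under the planted clique conjecture, no polynomial-time method works on all graphs at margin $n^{1/2-\eta}$, for any $\eta>0$. For three groups we give a polynomial-time method that works at a margin of order $\sqrt n\log n$.

## 1. Introduction

In many economic models, the agent with the higher unobserved type tends to do better when two agents meet. Krasnokutskaya, Song, and Tang (2022), henceforth KST, use such implications to sort agents into ordered groups. Their identification theorem covers an arbitrary comparability graph. With $K$ groups, it requires every agent to lie on a monotone path through all $K$ types, once comparable agents of equal type have been merged. Their estimator covers only the complete graph, with every pair observed many times.

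This paper asks whether the identification theorem survives noise. We give the graph one edge for each occasion on which two agents are compared. The identification margin is the least number of edges whose deletion makes the monotone path condition fail. A large margin is compatible with most pairs never meeting, and even with no two agents of the same type ever meeting. As in KST, the model restricts the sign of each expected comparison and bounds it away from zero when types differ, but does not specify its size.

The table gives the order of the margin needed for exact recovery in the worst case over graphs, at a fixed noise level.

| Number of groups | Best estimator | Polynomial time | Maximum likelihood |
|---|---|---|---|
| $K=2$ | $\log n$ | $\log n$ | $\log n$ |
| $K=3$ | $\log n$ | $\sqrt n$, up to $n^{o(1)}$ | $n$ |
| fixed $K\ge4$ | $\log n$ | at least $n^{1/2-o(1)}$ | $n$ |

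The polynomial-time lower bounds for $K\ge3$ assume the planted clique conjecture. All other statements are unconditional.

The three columns separate at three groups for the following reason. Misplacing a middle group can free many other agents to move without contradicting any further comparison. Maximum likelihood spends this freedom on fitting noise. The remedy is to search only among structures that themselves have a large margin. Our main combinatorial result shows that few such structures lie near any given pattern of comparisons. Finding the best of them is hard, because a middle group can hide as a small block of ties in a large bipartite design.

**Related Literature.** Abbe, Bandeira, Bracher, and Singer (2014) study exact recovery of binary labels from noisy edge measurements. Chen, Suh, and Goldsmith (2016) treat noisy measurements of label *differences* on general graphs and show that maximum likelihood succeeds under a minimum-cut condition. These are the closest results we know. With two groups, the sign of a type difference is the difference itself, so the first row of the table uses only standard tools. With more groups this is no longer so, and Theorem 4.2 shows that the conclusion about maximum likelihood changes.

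Braverman and Mossel (2008) recover an approximate ranking in polynomial time from a noisy complete tournament. Makarychev, Makarychev, and Vijayaraghavan (2013) approximate the best-fitting order on an arbitrary graph. Han, Luo, and Xu (2026) and Yang and Ma (2026) analyze general comparison graphs under the parametric Bradley–Terry model. Morel-Balbi and Kirkley (2025) estimate rankings with ties from sparse comparisons. To our knowledge, no recovery guarantee under KST's monotone path condition has been given.

Our counting theorem extends the cut-counting bound of Karger and Stein (1996) to ordered partitions. Its proof uses the decomposition into strong components of Benczúr and Karger (2015). Describing a near-minimum cut by a few vertices is an idea found in Beideman, Chandrasekaran, and Wang (2023). Berthet and Rigollet (2013) use planted clique as a statistical barrier, and Shah, Balakrishnan, and Wainwright (2019) apply it to adaptive estimation of comparison probabilities. The last step of our three-group algorithm is in the spirit of Feige and Krauthgamer (2000).

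**Roadmap.** Section 2 sets out the model. Section 3 defines the margin and states the counting theorem. Section 4 studies estimation, and Section 5 adds the requirement of polynomial time. Section 6 concludes. All proofs are in Section 7.

## 2. The Model and Examples

### 2.1 Comparisons with Sign Restrictions

Let $N$ be a set of $n\ge3$ agents. A ***group structure*** is a map $\tau$ from $N$ onto $\{1,\dots,K\}$, where $K=K(\tau)$. Its groups are $N_k=\tau^{-1}(k)$.

The ***comparability graph*** $G=(N,E)$ is a fixed loopless multigraph, with one edge for each comparison. Each edge is given an arbitrary orientation $e=(i,j)$. We observe an outcome $X_e$ in favor of $i$, and call $-X_e$ the outcome in favor of $j$. Put $s_e(\tau)=\operatorname{sign}(\tau(i)-\tau(j))$.

**Assumption 2.1.** There are known constants $\varepsilon,\sigma>0$ such that $X_e=\mu_e+\xi_e$, where:

(i) the constants $\mu_e$ satisfy $\mu_e=0$ if $s_e(\tau)=0$, and $s_e(\tau)\mu_e\ge\varepsilon$ otherwise;

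(ii) $\mathbf E\exp(\sum_e a_e\xi_e)\le\exp(\sigma^2\sum_e a_e^2/2)$ for all $a\in\mathbf R^E$.

We maintain this assumption throughout. We write $\partial S$ for the set of edges with exactly one end in $S$, and $e(S,T)$ for the number of edges between disjoint sets $S$ and $T$.

### 2.2 Examples

**First-price auctions.** KST, building on Lebrun (1999), show that a stronger bidder bids stochastically more than a weaker bidder in the same auction. Scale bids to $[0,1]$, condition on participation, and let $X_e$ be the difference between two bids in one auction. The size of $\mu_e$ depends on the other participants, but its sign does not. With finitely many possible type profiles, (i) holds for some $\varepsilon>0$. If auctions are independent and each contributes at most $M$ comparisons, Hoeffding's lemma gives (ii) with $\sigma^2=M$.

**Two benchmarks.** Our negative results hold in two simple special cases, both with independent outcomes. In the ***Gaussian model***, $X_e$ is normal with mean $\varepsilon s_e(\tau)$ and variance $\sigma^2$. In the ***coin model***, $X_e\in\{-1,1\}$ records a winner. The higher type wins with probability $3/4$, and equal types toss a fair coin.

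## 3. Robust Identification of the Ordered Group Structure

For two maps $\tau,\tau'$, let $d(\tau,\tau')$ be the number of edges with $s_e(\tau)\ne s_e(\tau')$.

**Definition 3.1.** The ***identification margin*** of $\tau$ is
$$\lambda(\tau)=\min\big\{d(\tau,\tau'):\ \tau':N\to\{1,\dots,K(\tau)\},\ \tau'\ne\tau\big\},$$
with $\lambda(\tau)=\infty$ if $K(\tau)=1$. For $\lambda\ge1$, let $\mathcal T_\lambda$ be the set of group structures, with any number of groups, whose margin is at least $\lambda$.

Thus $\lambda(\tau)$ is the least number of comparisons that must be deleted before the remaining signs fail to determine $\tau$, given that there are at most $K(\tau)$ types. It can be computed by minimum cuts.

**Lemma 3.1.** *If $K(\tau)\ge2$, then*
$$\lambda(\tau)=\min\big\{e\big(S,(N_k\cup N_{k'})\setminus S\big):\ |k-k'|=1,\ \emptyset\ne S\subseteq N_k\big\}.\tag{3.1}$$

By (3.1), $\lambda(\tau)\ge1$ exactly when each connected component of each group has an edge to every adjacent group. This is KST's monotone path condition (their Theorem 3.1). On the complete graph with $L$ comparisons per pair, (3.1) gives $\lambda(\tau)=L\min_k(|N_k|+|N_{k+1}|-1)$.

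Distinct members of $\mathcal T_\lambda$ are at distance at least $\lambda$, even if they have different numbers of groups. To see this, apply Definition 3.1 to the one with more groups. The next theorem bounds how many members lie at each larger distance.

**Theorem 3.1.** *For every multigraph $G$, every sign pattern $s\in\{-1,0,1\}^E$, and all $\alpha,\lambda\ge1$, at most $n^{88\alpha}$ structures $\tau'\in\mathcal T_\lambda$ satisfy $\#\{e:s_e(\tau')\ne s_e\}\le\alpha\lambda$.*

The bound does not depend on the number of groups. We have not optimized the numerical constants here or below.

The restriction to $\mathcal T_\lambda$ is essential. Let $u$ have type 1, $v$ type 2, and everyone else type 3. Compare $v$ with each other agent $\lambda$ times, so that the margin is $\lambda$. After lowering $v$ to type 1, we may assign the remaining agents to types 2 and 3 at will. This gives $2^{n-2}-2$ three-group structures at distance exactly $\lambda$.

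## 4. Consistent Estimation of the Ordered Group Structure

### 4.1 Searching Among Securely Identified Structures

Define
$$Q(\tau')=\sum_{e\in E}\Big(s_e(\tau')X_e-\frac\varepsilon2|s_e(\tau')|\Big),\qquad \hat\tau_\lambda\in\operatorname*{argmax}_{\tau'\in\mathcal T_\lambda}Q(\tau').$$
Maximizing $Q$ is the same as minimizing $\sum_e(X_e-\varepsilon s_e(\tau'))^2$. In the Gaussian model it is the same as maximizing the likelihood. The estimator $\hat\tau_\lambda$ is not told the number of groups.

**Theorem 4.1.** *(i) For every $G$ and every $\tau\in\mathcal T_\lambda$,*
$$P\{\hat\tau_\lambda\ne\tau\}\le2n^{176}\exp\Big(-\frac{\lambda\varepsilon^2}{8\sigma^2}\Big).$$

*(ii) Let $2\le K<n$, let $\lambda$ be a positive even integer, and put $p=\Phi(-\varepsilon\sqrt\lambda/(2\sigma))$, where $\Phi$ is the standard normal distribution function. There is a graph on which, in the Gaussian model, every estimator errs with probability at least $1-(1-p)^{n-K}$ for some $K$-group structure in $\mathcal T_\lambda$.*

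Part (i) gives error at most $2/n$ once $\lambda\varepsilon^2/(8\sigma^2)\ge177\log n$. In part (ii) the error tends to one if $K\le n/2$ and $\lambda\varepsilon^2/(8\sigma^2)\le(1-\eta)\log n$ for a fixed $\eta>0$. The order $\sigma^2\varepsilon^{-2}\log n$ is therefore optimal. Part (ii) also shows that the constant 8 in the exponent cannot be improved.

### 4.2 Failure of Unrestricted Maximum Likelihood

One might expect knowledge of $K$ to make the restriction to $\mathcal T_\lambda$ unnecessary. It does not.

**Theorem 4.2.** *Fix $K\ge3$, $\varepsilon$ and $\sigma$, and let $\tilde\tau$ maximize $Q$ over all $K$-group structures. There are $c>0$ and a sequence of graphs with $K$-group structures of margin at least $\lfloor cn\rfloor$ such that $P\{\tilde\tau=\tau\}\to0$ in the Gaussian model. For $K=3$, no pair is compared more than once.*

*Conversely, $P\{\tilde\tau=\tau\}\to1$ whenever $\lambda(\tau)\ge16\sigma^2\varepsilon^{-2}n\log K$.*

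## 5. Estimation in Polynomial Time

Computing $\hat\tau_\lambda$ by its definition requires an exhaustive search. We now ask whether this can be avoided. Throughout this section, put
$$t=80\sigma^2\varepsilon^{-2}\log n.$$

### 5.1 Two Groups

For $U\subseteq N$, let $X(U)$ be the sum over $\partial U$ of the outcomes in favor of the end lying in $U$. Define
$$f(U)=X(U)-\frac\varepsilon2|\partial U|.\tag{5.1}$$
This is the value of $Q$ when $U$ is the upper of two groups. Since $X(U)=\sum_{i\in U}X(\{i\})$, the function $f$ is supermodular, and one minimum cut computation maximizes it (Picard and Ratliff, 1975).

**Theorem 5.1.** *If $K(\tau)=2$ and $\lambda(\tau)\ge t$, then $N_2$ is the unique maximizer of $f$ with probability at least $1-10n^{-6}$.*

### 5.2 A Barrier at Three Groups

In the planted clique problem, a uniformly chosen set of $k$ vertices of the random graph $G(m,1/2)$ is made into a clique. The ***planted clique conjecture*** states that, for every $\eta>0$, no randomized polynomial-time algorithm finds this set with probability bounded away from zero when $k=\lceil m^{1/2-\eta}\rceil$.

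**Theorem 5.2.** *Fix $K\ge3$ and $\eta\in(0,1/2)$. Suppose that, in the coin model on simple graphs, a polynomial-time algorithm recovers every $K$-group structure of margin at least $n^{1/2-\eta}$ with probability at least $2/3$. Then the planted clique conjecture is false. For $K=3$, it is enough that the algorithm succeed on complete bipartite graphs.*

In these instances the middle group straddles the two sides of a bipartite design. Its members differ from the other agents on their side only in their comparisons with one another.

### 5.3 An Algorithm for Three Groups

The following procedure reaches this barrier. Call a multigraph ***$\theta$-connected*** if $|\partial S|\ge\theta$ for every nonempty proper vertex set $S$. Its ***$\theta$-blocks*** are obtained by repeatedly splitting any part whose induced subgraph has a cut with fewer than $\theta$ edges, until no such part remains.

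**Step 1.** Assign each edge to $E_1$ or $E_2$ by a fair coin. Maximize $f$ using $E_1$. Call the maximizer the *upper side* and its complement the *lower side*. Use only $E_2$ from now on.

**Step 2.** Divide the subgraph induced on each side into $t$-blocks. Maximize $f$ within each block, and split the block into the maximizer and its complement. Call the resulting nonempty sets *clusters*. Discard the edges inside clusters.

**Step 3.** Consider each pair of clusters joined by at least $t$ edges, and orient these edges alike. Replace each of their outcomes by the element of $\{-\varepsilon,0,\varepsilon\}$ nearest to their average.

**Step 4.** For an edge $e=(C,D)$ within one side, let $Y_e$ be the outcome in favor of $C$ on the lower side, and in favor of $D$ on the upper side. For an edge across the sides, let $Y_e$ be the outcome in favor of the upper side. Put $\rho=12\sigma\sqrt{tn\log n}$ and maximize
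$$\Psi=\sum_{\text{within}}\Big((m_C-m_D)Y_e-\frac\varepsilon2|m_C-m_D|\Big)+\sum_{\text{across}}\Big(\frac\varepsilon2-Y_e\Big)M_{CD}-\rho\sum_Cm_C.$$
The variables are a unit vector $w_0$ and one vector $w_C$ for each cluster, subject to
$$m_C=\langle w_0,w_C\rangle=\|w_C\|^2,\qquad M_{CD}=\langle w_C,w_D\rangle,\qquad 0\le M_{CD}\le\min(m_C,m_D).$$
Assign type 2 to the clusters with $m_C>1/2$. Assign type 1 to the rest of the lower side and type 3 to the rest of the upper side.

Step 4 is a semidefinite program, and it suffices to solve it to within $\rho/8$. Its penalty is charged per cluster. This matters because a large middle group may be anchored by only $\lambda(\tau)$ comparisons in total.

**Theorem 5.3.** *Suppose that the outcomes are independent and, without loss of generality, that $\sigma\ge\varepsilon$. If $K(\tau)=3$ and*
$$\lambda(\tau)\ge5000\,\sigma^2\varepsilon^{-2}\sqrt n\log n,$$
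*then on every graph this polynomial-time procedure returns $\tau$ with probability $1-O(n^{-2})$.*

## 6. Conclusion

The monotone path condition is robust to noise. If it survives the deletion of a logarithmic number of comparisons, the groups can be recovered on any graph, without knowing how many there are. For three or more groups, maximum likelihood does not deliver this guarantee, and under the planted clique conjecture neither does any polynomial-time method.

For three groups, Theorems 5.2 and 5.3 locate the computational threshold up to a factor $n^{o(1)}$. For four or more groups we have proved only the lower bound. We do not know whether a margin of order $\sqrt n$, up to logarithms, is enough there.

## 7. Appendix: Mathematical Proofs

We use the bound of Karger and Stein (1996) in the following form.

**Fact 1.** *In a $\theta$-connected multigraph with $m\ge2$ vertices, for each integer $j\ge1$, at most $2m^{2j}$ nonempty proper vertex sets satisfy $|\partial S|\le j\theta$.*

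**Lemma 7.1.** *In a $\theta$-connected multigraph with at most $n$ vertices, suppose that each nonempty proper set $S$ has an event $A_S$ with $P(A_S)\le2e^{-\gamma|\partial S|}$. If $\gamma\theta\ge10\log n$, then $P(\bigcup_SA_S)\le5n^{-6}$.*

**Proof.** Group the sets according to $j\theta\le|\partial S|<(j+1)\theta$. Fact 1 gives the bound $\sum_{j\ge1}4n^{2(j+1)}n^{-10j}\le5n^{-6}$. ∎

**Lemma 7.2.** *Each $\theta$-block induces a $\theta$-connected subgraph. Among any $r\ge1$ blocks, fewer than $\theta r$ edges join distinct blocks.*

**Proof.** The first claim is the stopping rule. Each edge in the second claim was cut by a split that separated two of the $r$ blocks. There are $r-1$ such splits, and each cuts fewer than $\theta$ edges. ∎

**Proof of Lemma 3.1.** Moving $S\subseteq N_k$ to an adjacent type $k'$ changes exactly the signs counted in (3.1). So $\lambda(\tau)$ is at most the right side.

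Conversely, let $\tau':N\to\{1,\dots,K\}$ exceed $\tau$ somewhere. Take the largest $k$ for which $S=\{i\in N_k:\tau'(i)>k\}$ is nonempty. Then $k<K$. We have $\tau'\le k$ on $N_k\setminus S$ and $\tau'\le k+1$ on $N_{k+1}$. Hence every edge from $S$ to either of these sets changes sign. The case in which $\tau'$ falls below $\tau$ somewhere is symmetric. ∎

**Proof of Theorem 3.1.** Let $H$ be the graph on $N$ formed by the edges with $s_e=0$. Fix a division of $H$ into $\theta$-blocks, with $\theta=\lambda/4$.

Let $\tau'$ be one of the structures to be counted. Say that it *violates* $e$ if $s_e(\tau')\ne s_e$. Its *clusters* are the nonempty intersections of blocks with groups of $\tau'$. A cluster $C$ is *exceptional* if $\tau'$ violates at least $\lambda/4$ edges of $\partial C$. The *record* of $\tau'$ consists of its partition into clusters, the set of exceptional clusters, and their types. We count the possible records and then show that the record determines $\tau'$.

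*Step 1: counting partitions.* For a cluster $C$ that is a proper subset of its block, let $c(C)$ be the number of $H$-edges from $C$ to the rest of that block. Then $c(C)\ge\theta$, and all these edges are violated. Hence $\sum_Cc(C)\le2\alpha\lambda=8\alpha\theta$.

The integers $j(C)=\lceil c(C)/\theta\rceil\le2c(C)/\theta$ therefore sum to at most $16\alpha$. By Fact 1, summed over blocks, there are at most $2n^{2j}\le n^{3j}$ possible clusters with $j(C)=j$. A list of these clusters determines the partition, and an integer $J\ge1$ has $2^{J-1}$ compositions. So the number of partitions is at most
$$1+\sum_{1\le J\le16\alpha}2^{J-1}n^{3J}\le n^{64\alpha}.$$

*Step 2: counting exceptions.* Each violated edge leaves at most two clusters, so at most $8\alpha$ clusters are exceptional. Each is specified by one member and a type in $\{1,\dots,n\}$. This gives at most $(n^2+1)^{8\alpha}\le n^{24\alpha}$ choices. There are thus at most $n^{88\alpha}$ records.

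*Step 3: ordering the clusters.* Call an $H$-edge *long* if its ends lie in different blocks. By Lemma 7.2, any $r$ clusters span fewer than $\theta r$ long edges. One of them therefore has fewer than $2\theta=\lambda/2$ long edges to the others. Removing such clusters one at a time, we order the clusters so that each has fewer than $\lambda/2$ long edges to later clusters.

*Step 4: the record determines the structure.* Let $\tau',\tau''\in\mathcal T_\lambda$ have the same record. We show $\tau''(C)\ge\tau'(C)$ by induction, taking clusters in increasing order of $\tau'(C)$ and breaking ties by the order of Step 3. The claim is clear if $C$ is exceptional or $\tau'(C)=1$.

Otherwise, put $k=\tau'(C)\ge2$. By Lemma 3.1, at least $\lambda$ edges join $C$ to other clusters of $\tau'$-type $k$ or $k-1$. Discard those violated by $\tau'$, those violated by $\tau''$, and the long edges to later clusters. Fewer than $\lambda/4+\lambda/4+\lambda/2$ edges are discarded. So some edge $e$ remains, joining $C$ to a cluster $D$, and $s_e(\tau')=s_e=s_e(\tau'')$.

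- If $\tau'(D)=k-1$, then $\tau''(C)>\tau''(D)\ge k-1$ by induction.
- If $\tau'(D)=k$, then $e$ is an $H$-edge. It is long, because distinct clusters of equal type lie in different blocks. Hence $D$ precedes $C$, and $\tau''(C)=\tau''(D)\ge k$ by induction.

Thus $\tau''\ge\tau'$. Exchanging their roles gives $\tau''=\tau'$. ∎

**Proof of Theorem 4.1.** (i) Fix $\tau'$ with $d(\tau,\tau')\ge1$. Write $s_e=s_e(\tau)$, $s'_e=s_e(\tau')$, and $V=\sum_e(s_e-s'_e)^2\ge d(\tau,\tau')$. Checking the possible pairs of signs, Assumption 2.1(i) gives
$$(s_e-s'_e)\mu_e-\frac\varepsilon2(|s_e|-|s'_e|)\ge\frac\varepsilon2(s_e-s'_e)^2.$$
Hence $Q(\tau)-Q(\tau')\ge\varepsilon V/2+\sum_e(s_e-s'_e)\xi_e$. Assumption 2.1(ii) then yields
$$P\{Q(\tau')\ge Q(\tau)\}\le\exp\Big(-\frac{\varepsilon^2d(\tau,\tau')}{8\sigma^2}\Big).\tag{7.1}$$

Every other member of $\mathcal T_\lambda$ is at distance at least $\lambda$ from $\tau$. By Theorem 3.1, at most $n^{88(j+1)}\le n^{176j}$ members are at a distance in $[j\lambda,(j+1)\lambda)$. Put $z=n^{176}\exp(-\lambda\varepsilon^2/(8\sigma^2))$. The error probability is at most $\sum_{j\ge1}z^j$, which is at most $2z$ if $z\le1/2$. If $z>1/2$, the claim is trivial.

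(ii) Choose agents $a_1,\dots,a_K$. Compare $a_k$ with $a_{k+1}$ $\lambda$ times, and compare every remaining agent with each $a_k$ $\lambda/2$ times.

Every structure with $\tau(a_k)=k$ for all $k$ and types in $\{1,\dots,K\}$ has margin at least $\lambda$. Indeed, in (3.1), a set containing $a_k$ has $\lambda$ edges to $a_{k'}$. A set not containing $a_k$ has at least $\lambda/2$ edges to each of $a_k$ and $a_{k'}$.

Draw the remaining types independently and uniformly from $\{1,2\}$. These agents pose $n-K$ independent testing problems. In each, the two mean vectors differ by $\varepsilon$ in $\lambda$ coordinates, so the Bayes error is $p$. No estimator is correct with average probability above $(1-p)^{n-K}$. ∎

**Proof of Theorem 4.2.** First let $K=3$. Put $\kappa=\mathbf E(|\sigma Z|-\varepsilon/2)_+>0$, with $Z$ standard normal. Let $c=\min\{1/4,\kappa/(4\varepsilon)\}$ and $\lambda=\lfloor cn\rfloor$.

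Take $N_1=\{u\}$ and $|N_2|=\lambda$, and put everyone else in $N_3$. Compare each member of $N_2$ once with every other agent. Add a matching with $\lceil n/4\rceil$ edges inside $N_3$, which is possible for large $n$.

A nonempty set $S\subseteq N_2$ has $|S|(\lambda+1-|S|)\ge\lambda$ edges to $(N_1\cup N_2)\setminus S$. In each other case of (3.1), every member of $S$ has at least $\lambda$ edges to $N_{k'}$. So the margin is at least $\lambda$.

Construct $\tau'$ from $\tau$ by lowering all of $N_2$ to type 1. In addition, lower the loser of each matching edge with $|X_e|>\varepsilon/2$ to type 2. With probability tending to one, $\tau'$ has exactly three groups. Orienting the edges at $u$ in favor of $N_2$, we have
$$Q(\tau')-Q(\tau)=\sum_{\text{matching}}\Big(|X_e|-\frac\varepsilon2\Big)_+-\sum_{e\ni u}\Big(X_e-\frac\varepsilon2\Big).$$
The mean is at least $\kappa n/4-cn\varepsilon/2\ge\kappa n/8$, and the variance is $O(n)$. Hence $Q(\tau')>Q(\tau)$ with probability tending to one.

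For $K>3$, add singleton groups below $u$, each compared $\lambda$ times with the next one up, and use the same argument. The converse follows from (7.1) and a union bound over at most $K^n$ structures. ∎

**Lemma 7.3.** *Define $f$ by (5.1) on a fixed subgraph of $G$. Each of the following holds with probability at least $1-10n^{-6}$.*

*(i) Suppose that at least two types are present, and that $|\partial S|\ge t$ for every nonempty subset $S$ of the highest group present and of the lowest. Then every maximizer of $f$ contains the highest group and is disjoint from the lowest.*

*(ii) Suppose that one type is present and the subgraph is $t$-connected. Then the only maximizers of $f$ are the empty set and the whole vertex set.*

**Proof.** Let $\xi(S)=X(S)-\mathbf EX(S)$, and let $A_S$ be the event $|\xi(S)|\ge\varepsilon|\partial S|/2$. Then $P(A_S)\le2e^{-\gamma|\partial S|}$ with $\gamma=\varepsilon^2/(8\sigma^2)$, and $\gamma t=10\log n$.

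(i) Let $T$ be the highest group and $T^c$ its complement in the subgraph. Contracting $T^c$ to a point gives a $t$-connected graph. By Lemma 7.1, outside an event of probability $5n^{-6}$, no $A_S$ with $\emptyset\ne S\subseteq T$ occurs.

Suppose that $S=T\setminus U$ is nonempty. By supermodularity,
$$\begin{aligned}f(U\cup T)-f(U)&\ge f(T)-f(T\setminus S)\\&=X(S)-\frac\varepsilon2e(S,T^c)+\frac\varepsilon2e(S,T\setminus S)\\&\ge\frac\varepsilon2|\partial S|+\xi(S)>0,\end{aligned}$$
where the last line uses $\mathbf EX(S)\ge\varepsilon\,e(S,T^c)$. So $U$ is not a maximizer. Reversing the order of types and complementing $U$ handles the lowest group.

(ii) By Lemma 7.1, $f(U)=\xi(U)-\varepsilon|\partial U|/2<0$ for every nonempty proper $U$. The two trivial sets have $f=0$. ∎

**Proof of Theorem 5.1.** Combine Lemma 3.1 with Lemma 7.3(i). ∎

**Proof of Theorem 5.2.** Take a planted clique instance with $m$ vertices, adjacency matrix $(a_{ij})$, and a clique $W$ of size $k=\lceil m^{1/2-\eta/2}\rceil$. Divide the vertices into fixed halves $V^-$ and $V^+$. With probability $1-o(1)$, both $A=W\cap V^-$ and $B=W\cap V^+$ have at least $k/3$ members.

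Compare each $i\in V^+$ once with each $j\in V^-$. Independently across pairs, declare $j$ the winner with probability $a_{ij}/2$. Conditionally on $W$, the outcomes are independent. Agent $j$ wins with probability $1/2$ if $i,j\in W$, and with probability $1/4$ otherwise. This is exactly the coin model with
$$N_1=V^-\setminus W,\qquad N_2=W,\qquad N_3=V^+\setminus W.$$

We check (3.1), for $m$ large enough that $|N_1|,|N_3|\ge k$. Each member of $N_1$ has $|B|$ edges to $N_2$. A nonempty set $S\subseteq N_2$ that meets $B$ has at least $|N_1|$ edges to $N_1$. One that does not meet $B$ has at least $|B|$ edges to $N_2\setminus S$. The cases involving $N_3$ are symmetric. The margin is therefore at least $k/3$.

If $K>3$, add groups $N_4,\dots,N_K$ with $k$ agents each. Compare every member of $N_4$ with every member of $V^+$, and every member of each later group with every member of its predecessor. These outcomes can be simulated without knowing $W$, and the margin remains at least $k/3$.

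For large $m$ we have $n\le2m$ and $k/3\ge n^{1/2-\eta}$. The supposed algorithm then returns $N_2=W$ with probability at least $2/3-o(1)$. ∎

**Proof of Theorem 5.3.** Write $\lambda=\lambda(\tau)$. Note that $\lambda\ge4t\ge320\log n$.

*Steps 1–3 succeed.* By (3.1), for adjacent types $k$ and $k'$, the graph induced on $N_k\cup N_{k'}$ is $\lambda$-connected after $N_{k'}$ is contracted to a point. By Hoeffding's inequality, a cut with $c$ edges has fewer than $c/4$ of them in $E_1$ or in $E_2$ with probability at most $2e^{-c/8}$. Lemma 7.1 shows that, with probability $1-O(n^{-6})$, the margin is at least $\lambda/4$ in both halves.

By Lemma 7.3(i), with probability $1-O(n^{-6})$ the lower side then contains $N_1$ and the upper side contains $N_3$. Condition on the split and on the outcomes in $E_1$, and suppose that these events hold. The blocks are now fixed, and the outcomes in $E_2$ retain their distribution.

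Each block contains at most two types. By Lemma 7.3, with probability $1-O(n^{-5})$ the clusters are exactly the nonempty intersections of blocks with true groups. These intersections are fixed sets, and all noise events below refer to them.

A pair of clusters treated in Step 3 receives the wrong value with probability at most $2e^{-t\varepsilon^2/(8\sigma^2)}=2n^{-10}$. So with high probability all such pairs receive the right value. We may then write $Y_e=\nu_e+\zeta_e$. Up to orientation, $(\nu_e,\zeta_e)=(\varepsilon s_e(\tau),0)$ on the treated pairs, and $(\nu_e,\zeta_e)=(\mu_e,\xi_e)$ elsewhere. Between any two clusters, fewer than $t$ edges carry noise.

*The signal in Step 4.* Call a cluster *middle* if it lies in $N_2$, and *outer* otherwise. Let $m_C^*$ be the indicator that $C$ is middle. The point $w_C=m_C^*w_0$ is feasible; call its value $\Psi^*$. Any feasible point has $0\le m_C\le1$ by the Cauchy–Schwarz inequality. Put $y_C=|m_C-m_C^*|$.

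With $\nu_e$ in place of $Y_e$, an edge between $C$ and $D$ contributes to $\Psi^*-\Psi$ as follows.

- If it lies within a side and joins equal types, it contributes $\frac\varepsilon2|y_C-y_D|$.
- If it lies within a side with $C$ middle and $D$ outer, then $\nu_e\ge\varepsilon$. With $z=m_C-m_D$, it contributes $\nu_e(1-z)-\frac\varepsilon2(1-|z|)\ge\frac\varepsilon2(1-z)=\frac\varepsilon2(y_C+y_D)$.
- If it lies across the sides and both clusters are middle, it contributes $\frac\varepsilon2(1-M_{CD})\ge\frac\varepsilon4(y_C+y_D)$.
- Any other edge across the sides contributes $(\nu_e-\frac\varepsilon2)M_{CD}\ge0$.

For edges joining middle clusters on the same side, use $|y_C-y_D|=y_C+y_D-2\min(y_C,y_D)$. Distinct middle clusters lie in distinct blocks. Applying Lemma 7.2 to the sets $\{C\text{ middle}:y_C>x\}$ and integrating over $x\in[0,1]$ gives
$$\sum_{\text{these edges}}\min(y_C,y_D)\le t\sum_{C\text{ middle}}y_C.$$

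By Lemma 3.1 applied to $E_2$, a middle cluster on the lower side has at least $\lambda/4$ edges to $N_1$ or to other middle clusters. The same holds on the upper side with $N_3$ in place of $N_1$. Each such edge falls under one of the first three cases above. The total signal is therefore at least
$$\Big(\frac{\varepsilon\lambda}{16}-\varepsilon t\Big)\sum_{C\text{ middle}}y_C.\tag{7.2}$$

*The noise in Step 4.* Put $g_C=w_C-m_C^*w_0$. Then $\|g_C\|^2=y_C$, and
$$M_{CD}-m_C^*m_D^*=\langle g_C,g_D\rangle+m_D^*(m_C-m_C^*)+m_C^*(m_D-m_D^*).$$
For $C$ on the upper side and $D$ on the lower side, let $\Xi_{CD}$ be the sum of $\zeta_e$ over the edges between them. The noise in $\Psi^*-\Psi$ has the form
$$\sum_{C,D}\Xi_{CD}\langle g_C,g_D\rangle+\sum_C(m_C-m_C^*)R_C.$$
Here $R_C$ is a fixed signed sum of at most $tn$ distinct noise terms, and does not depend on the feasible point. Assumption 2.1(ii) gives $\max_C|R_C|\le\sigma\sqrt{6tn\log n}$ with probability at least $1-2n^{-2}$.

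For unit vectors $a$ and $b$, the squared coefficients of the noise terms in $a^\top\Xi b$ sum to at most $t$. Hence $P\{a^\top\Xi b>3\sigma\sqrt{tn}\}\le e^{-9n/2}$. The operator norm $\|\Xi\|$ is at most twice the maximum of $a^\top\Xi b$ over $1/4$-nets of the two unit spheres, and these nets can be chosen to give at most $9^n$ pairs (Vershynin, 2018, Sections 4.2 and 4.4). So $\|\Xi\|\le6\sigma\sqrt{tn}$ with probability at least $1-e^{-2n}$.

On these events, at every feasible point, the noise is at most
$$\Big(\frac12\|\Xi\|+\max_C|R_C|\Big)\sum_Cy_C\le\frac\rho2\sum_Cy_C\tag{7.3}$$
in absolute value.

*Conclusion.* The penalty contributes $\rho\sum_{\text{outer}}y_C-\rho\sum_{\text{middle}}y_C$ to $\Psi^*-\Psi$. Together with (7.2) and (7.3), this gives
$$\Psi^*-\Psi\ge\Big(\frac{\varepsilon\lambda}{16}-\varepsilon t-\frac{3\rho}2\Big)\sum_{\text{middle}}y_C+\frac\rho2\sum_{\text{outer}}y_C\ge\frac\rho2\sum_Cy_C.$$
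The last inequality holds because $\rho\le108\,\sigma^2\varepsilon^{-1}\sqrt n\log n$, so the assumed margin implies $\varepsilon\lambda/16\ge\varepsilon t+2\rho$.

Any feasible point within $\rho/8$ of the optimum therefore has $\sum_Cy_C\le1/4$, and rounding recovers $\tau$. The failure probabilities sum to $O(n^{-2})$. ∎
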